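# Selecting Variables Without Learning Their Interactions: Sample Size Versus Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how the number of observations needed to identify interacting variables depends on the computation available. A binary response depends on $k$ of $p$ independent features, each with importance at least $\tau$ through interactions of order $s$. The number, form and arrangement of the interactions are arbitrary. For any $s\le t\le k$, a centered version of Liu and Ruan's metric learning objective recovers the variables exactly, in time $n^2p^{O(t)}$, from
$$n\approx\tau^{-1}\min\{p,\;k^2/t\}^{(s-1)/2}$$
observations. We prove matching lower bounds against all estimators when $t=k$, and against all estimators of degree $t$ in the labels for smaller $t$. The formula has three consequences:

- Selection needs $k^{(s-1)/2}/\tau$ observations, whereas prediction needs $k^{s-1}/\tau$ even when the variables are known.
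- For $k\ll\sqrt p$, low-degree methods need as many observations as testing each interaction separately.
- For $k\gg\sqrt p$, one gradient of the objective attains the low-degree limit. It can recover every signal variable while no method can predict appreciably better than chance.

## 1. Introduction

A complex trait can depend on thousands of genetic variants, and interactions among them may explain why main effects account for so little heritability [18]. When $k$ variants share a fixed amount of interaction variance, each of the roughly $k^2$ pairwise effects is tiny. One may still hope to learn which variants take part.

Liu and Ruan [10] proposed to do this by maximizing an objective with one weight per variable and no parameter for any interaction. They showed that it finds one pure interaction of order $s$ among $p$ variables from $n\sim p^{2(s-1)}\log p$ observations, and from fewer if more computation is spent. For a single interaction, however, exhaustive search needs only $O(\log p)$ observations. This leaves two questions:

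1. *Problem of Information.* Is naming the variables statistically easier than learning how they interact?
2. *Problem of Computation.* If so, how much of the advantage is available on a given budget?

We answer both by letting the number $k$ of signal variables grow. If each has importance at least $\tau$, the critical sample size for a budget $p^{O(t)}$ is
$$n_*(t)=\tau^{-1}\min\{p,\;k^2/t\}^{(s-1)/2},\qquad s\le t\le k. \tag{1}$$
The table gives the two ends of this curve, omitting logarithms, and compares them with prediction.

| Task | Sample size | Lower bound applies to |
|---|---|---|
| Selection, unlimited computation | $k^{(s-1)/2}/\tau$ | all estimators |
| Selection, polynomial time | $\min\{k,\sqrt p\}^{s-1}/\tau$ | low-degree estimators |
| Prediction, variables known | at least $k^{s-1}/\tau$ | all estimators |

For example, with $s=2$, $k=p^{3/4}$ and $\tau\asymp1/k$, the three sample sizes are $p^{9/8}$, $p^{5/4}$ and $p^{3/2}$.

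### 1.1 The Centered Metric Learning Objective

Let $Y\in\{\pm1\}$ and $X\in[0,1]^p$. With balanced classes and the Laplace kernel, the objective of [10] is proportional to $\mathbb E[YY'\prod_je^{-\beta_j|X_j-X_j'|}]$, where primes denote an independent copy. We linearize each factor and center its distance.

To center without knowing the marginals, pair each observation with the features $\tilde X$ of another one, whose label is discarded. This gives independent *triples* $Z=(X,\tilde X,Y)$. Define
$$\psi_j=\mathbf 1_{[0,X_j)}-\mathbf 1_{[0,\tilde X_j)}\in L^2[0,1].$$
Then $\|\psi_j\|\le1$ and
$$2\langle\psi_j,\psi_j'\rangle=|X_j-\tilde X_j'|+|\tilde X_j-X_j'|-|X_j-X_j'|-|\tilde X_j-\tilde X_j'|.$$
For $T\subseteq[p]$, put $\psi_T=\bigotimes_{j\in T}\psi_j$ and $c_T=\mathbb E[Y\psi_T]$. The centered objective is
$$F(\beta)=\mathbb E\Big[YY'\prod_{j=1}^p\big(1+\beta_j\langle\psi_j,\psi_j'\rangle\big)\Big]=\sum_{T\subseteq[p]}\|c_T\|^2\prod_{j\in T}\beta_j. \tag{2}$$
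We write $F_s$ for its homogeneous part of degree $s$.

For independent features, $c_T=0$ exactly when the ANOVA component of $f(x)=\mathbb E[Y\mid X=x]$ on $T$ vanishes. No basis for the interactions has to be specified.

### 1.2 Relation to Prior Work

Ruan, Liu and Jordan [13] study the population landscape of kernel feature selection. Zhu, Davis, Drusvyatskiy and Fazel [17] show that reweighted kernel machines learn sparse polynomials of leap $s$ from $p^{s-1+\delta}$ observations, allowing a small power of $p$ relevant variables. These works do not give optimal sample sizes.

Comminges and Dalalyan [2] and Beretta, Harms and Koch [1] give information-theoretic limits for selection, without computational constraints. The latter find a square-root saving of selection over learning for juntas. A similar saving is known for estimating explained variance [8]. In genetics, the marginal epistasis test [3] already screens a variant without identifying its partners, and our gradient statistic is a relative of that test. Centered product kernels such as (2) appear in [5].

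The shape of (1) has precedents in planted models. The threshold $k=\sqrt p$ governs the recovery of planted submatrices and subtensors [11, 14], and subexponential tradeoffs are known for sparse PCA [4]. Sharp low-degree estimation bounds were obtained by Sohn and Wein [15], and for hypergraphs by Fu and Sohn [6]. Our lower bound adapts the device of [15], which deletes the vertices of a connected diagram from the planted set.

The results for planted submatrices and subtensors do not imply ours, for two reasons:

- *The signal is not a homogeneous block.* We assume only that each signal variable has enough total importance. Its partners may be few or many, and strong or weak.
- *The interactions are not observed with independent noise.* There can be far fewer observations than active interactions, and the labels are binary.

### 1.3 Problem Setup

Fix $s\ge2$. The *importance* of variable $j$ is
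$$I_j=\sum_{T\ni j,\ |T|=s}\|c_T\|^2=\partial_jF_s(\mathbf 1).$$

**Definition.** The class $\mathcal P(k,\tau)$ consists of the laws of $(X,Y)$ such that $X_1,\dots,X_p$ are independent, and there is a set $S$ with $|S|\le k$, $Y\mid X\sim Y\mid X_S$, and $I_j\ge\tau$ for every $j\in S$.

The goal is to recover $S$ from $n$ independent observations. Lemma 1 below gives $I_j\le1$ and $\sum_jI_j\le s$. We therefore assume throughout that $\tau\le1$ and $k\tau\le s$, and also that $s\le k\le p/2$. The case $\tau\asymp1/k$ corresponds to a constant amount of explained variance.

- *Must the interactions be pure?* No. Components of other orders may be present, but they need not be.
- *How is independence used?* The upper bounds use it only to make the $\psi_j$ independent. They hold unchanged if each $X_j$ is a block of dependent features and $\psi_j=(\Phi(X_j)-\Phi(\tilde X_j))/2$, for a map $\Phi$ into the unit ball of a Hilbert space. The assumption is nevertheless stronger than that of [10], which allows arbitrary dependence within $S$ and within $S^c$.
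- *Is computational hardness proved for every algorithm?* No. It is proved unconditionally for low-degree estimators. Degree $t$ is a common proxy for time $p^{\tilde O(t)}$, but this correspondence is a heuristic with known exceptions [16].

### 1.4 Outline of Paper

Section 2 describes two algorithms, and Section 3 gives their recovery guarantees. Section 4 gives the lower bounds and assembles the tradeoff (1). All proofs are in the appendices.

**Notation.** The positive constants $c,C,k_0$ depend only on $s$ and may change from line to line. For $x\in\{\pm1\}^p$, write $\chi_T(x)=\prod_{j\in T}x_j$. For a vector $y$ and an index set $\alpha$, write $y^\alpha=\prod_{i\in\alpha}y_i$. For a family $v=(v_T)$, write $\|v\|^2=\sum_T\|v_T\|^2$.

## 2. The Finite Sample Algorithms

### 2.1 Screening With One Gradient

The first algorithm estimates $\nabla F$ at $\beta=p^{-1/2}\mathbf 1$. At this scale the kernel in (2) still has bounded variance.

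> **Algorithm 1 (gradient screening).**
> 1. Split the triples into $\lceil8\log p\rceil$ batches of equal size $m\ge2$.
> 2. In each batch, let $U_j$ be the average, over pairs of distinct triples, of
> $$YY'\langle\psi_j,\psi_j'\rangle\prod_{l\ne j}\big(1+p^{-1/2}\langle\psi_l,\psi_l'\rangle\big).$$
> 3. Return the variables for which the median of $U_j$ over batches is at least $10/m$.

Prefix and suffix products give all $p$ coordinates in $O(p)$ operations per pair. The algorithm does not need to know $s$, $k$ or $\tau$.

### 2.2 Screening With Small Seeds

The second algorithm maintains a working set $W$ and searches for seeds of at most $t$ further variables. Put $\gamma=k/t$. For a nonempty set $A$ disjoint from $W$, define the gain
$$\Delta_W(A)=\frac{F_s(\mathbf 1_W+\gamma\mathbf 1_A)-F_s(\mathbf 1_W)}{\gamma}=\sum_{T\in\mathcal T}\gamma^{|T\cap A|-1}\|c_T\|^2,$$
where $\mathcal T$ consists of the $s$-subsets of $W\cup A$ that meet $A$. The factor $\gamma$ compensates for the interactions missed when $A$ is only a small part of $S$.

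We estimate the gain from two batches of $m$ triples. Let $\hat c_T$ be the average of $Y\psi_T$ on the first batch. On the second, evaluate
$$\xi(Z)=Y\sum_{T\in\mathcal T}\gamma^{|T\cap A|-1}\langle\hat c_T,\psi_T\rangle.$$
Split these values into $\lceil64|A|\log p\rceil$ equal groups, and let $\hat\Delta_W(A)$ be the median of the group means.

> **Algorithm 2 (seeded screening).** The inputs are $s,k,\tau,t$.
> 1. Set $\theta=\tau/(4s(2e)^s)$, $L=\lceil\log_{3/2}(2^sk)\rceil$ and $W=\emptyset$. Split the triples into $2(L+1)$ batches of equal size $m$.
> 2. Repeat the following $L$ times:
>    - With two unused batches, compute $\hat\Delta_W(A)$ for all $A\subseteq[p]\setminus W$ with $1\le|A|\le t$. Set $P=\emptyset$.
>    - While some such $A$ is disjoint from $P$ and has $\hat\Delta_W(A)\ge\theta|A|$, add to $P$ one of smallest size.
>    - Replace $W$ by $W\cup P$.
> 3. With the last two batches, return $\{j\in W:\hat\Delta_{W\setminus\{j\}}(\{j\})\ge\theta\}$.

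**Remark.** Keeping earlier selections in the kernel follows the hierarchical algorithm of [10]. Taking a smallest passing seed prevents a strong interaction from carrying many noise variables into $W$. Step 3 removes those that do enter.

## 3. Recovering Signals

### 3.1 Recovery From One Gradient

**Theorem 1.** *For every law in $\mathcal P(k,\tau)$, with probability at least $1-1/p$, Algorithm 1 selects no variable outside $S$ and selects every $j$ for which*
$$G_j:=\sum_{T\ni j}p^{-(|T|-1)/2}\|c_T\|^2\ge200/m.$$
*In particular, it returns $S$ when $n\ge C\,p^{(s-1)/2}(\log p)/\tau$. It uses $O(n^2p)$ operations.*

The proof is in Appendix A.

**Remark.** The bound involves only the total importance of a variable. It does not deteriorate when that importance is divided among many interactions.

### 3.2 Recovery With a Larger Budget

**Theorem 2.** *Let $s\le t\le k$, and suppose that*
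$$n\ge C\,\tau^{-1}(k^2/t)^{(s-1)/2}(\log p)^{s/2+1}.$$
*For every law in $\mathcal P(k,\tau)$, Algorithm 2 returns $S$ with probability at least $1-1/p$. It uses $O(n^2p^{t+s})$ operations.*

The proof is in Appendix B.

**Remark.** One round may find very few variables, since all the other variables might interact only through those few. The proof therefore counts the unselected members of each remaining interaction. A potential built from these counts contracts in every round, so $O(\log k)$ rounds suffice for any arrangement of interactions.

## 4. The Limits of Recovery

### 4.1 Two Random Signals

Let $X$ be uniform on $\{0,1\}^p$ and write $x=2X-\mathbf 1$. Consider the random polynomial
$$Q(x)=\lambda\sum_{T\subseteq S,\ |T|=s}g_T\chi_T(x),\qquad\lambda^2=\frac{C_0\tau}{k^{s-1}},\qquad C_0=2\cdot4^{s+2}(8s)^{s-1}.$$
We use two priors.

- *Probit prior.* Take $S=\{1,\dots,k-1,J\}$, with $J$ uniform on $\{k,\dots,p\}$. The $g_T$ are independent standard normals, and $Y=\operatorname{sign}(Q(x)+\varepsilon)$ with independent standard normal noise $\varepsilon$.
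- *Clipped prior.* Each variable enters $S$ independently with probability $\pi=k/(2p)$. The $g_T$ are independent uniform signs, and $\mathbb E[Y\mid X]$ is $Q(x)$ clipped to $[-1/2,1/2]$.

**Proposition 1.** *If $k\ge k_0$ and $k\tau\le c$, each prior gives probability at least $0.99$ to $\mathcal P(k,\tau)$.*

### 4.2 Limits for All Estimators

**Theorem 3.** *Let $k\ge k_0$ and $k\tau\le c$.*

*(a) If $n\le c\,k^{(s-1)/2}\sqrt{\log p}/\tau$, every estimator fails to return $S$ with probability at least $1/2$ under some law in $\mathcal P(k,\tau)$.*

*(b) Under the probit prior, every predictor $\hat f$ built from the sample and from $S$ satisfies, at a new observation,*
$$1-\mathbb E\big(Y-\hat f(X)\big)^2\le C\,k\tau\cdot\frac{n\tau}{k^{s-1}}.$$

Proposition 1 and Theorem 3 are proved in Appendix C.

**Remark.** The predictor $0$ has risk $1$. For a law in $\mathcal P(k,\tau)$ with $|S|=k$, the true regression function lowers this risk by at least $k\tau/s$. Thus, in the range
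$$p^{(s-1)/2}(\log p)/\tau\ \ll\ n\ \ll\ k^{s-1}/\tau,$$
Algorithm 1 finds $S$ exactly, while every predictor captures a vanishing fraction of the explainable variance.

### 4.3 Limits for Low-Degree Estimators

An estimator has *degree $D$* if it has the form
$$\varphi=\sum_{\alpha\subseteq[n],\ |\alpha|\le D}a_\alpha(\mathbf X)\,Y^\alpha,$$
where $Y=(Y_1,\dots,Y_n)$ and the $a_\alpha$ are arbitrary functions of the whole feature matrix $\mathbf X$. This class contains every polynomial of degree $D$ in the data. It also allows arbitrary preprocessing of the features, such as inverting a kernel matrix.

**Theorem 4.** *Suppose that $k\tau\le c(\log np)^{-s}$, that $1\le D\le ck/\log(np)$, and that*
$$\epsilon:=\frac{n\tau}{\min\{p,\;k^2/D\}^{(s-1)/2}}\le c.$$
*Under the clipped prior, every nonconstant estimator $\varphi$ of degree $D$ satisfies*
$$\operatorname{Corr}\big(\varphi,\mathbf 1\{1\in S\}\big)^2\le C\,\frac kp\,\big(\epsilon^2+p^{-2}\big).$$

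The proof is in Appendix D.

**Remark.** The theorem excludes even weak correlation with membership in $S$. Its threshold does not depend on $D$ until $D$ reaches $k^2/p$. For $k\gg\sqrt p$, even degrees polynomial in $p$ therefore give no improvement over Algorithm 1, beyond a logarithm.

### 4.4 The Complete Tradeoff

**Corollary 1.** *Let $k\ge k_0$ and $s\le t\le k$, and write $\ell=\log(np)$.*

1. *If $n\ge Cn_*(t)(\log p)^{s/2+1}$, then $S$ can be recovered in $O(n^2p^{t+s})$ operations, with probability at least $1-1/p$, uniformly over $\mathcal P(k,\tau)$.*
2. *If $n\le cn_*(k)$, every estimator fails with probability at least $1/2$ somewhere in $\mathcal P(k,\tau)$.*
3. *If $t\le ck/\ell^{s+1}$ and $n\le cn_*(t)/\ell^{s(s-1)}$, there is a prior giving mass at least $0.99$ to $\mathcal P(k,\tau)$ under which every estimator of degree $t$ has squared correlation at most $k/(100p)$ with $\mathbf 1\{1\in S\}$.*

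*Proof.* For part 1, use the better of Theorems 1 and 2. For the other parts, note that $\mathcal P(k',\tau)\subseteq\mathcal P(k,\tau)$ when $k'\le k$. Choose a small constant $c_1$. Apply Theorem 3(a) with $k'=\lfloor c_1k\rfloor$, and apply Proposition 1 and Theorem 4 with $k'=\lfloor c_1k/\ell^s\rfloor$. ∎

For $t>ck/\ell^{s+1}$, the quantities $n_*(t)$ and $n_*(k)$ differ only by logarithmic factors, so part 2 covers the rest of the curve.

## 5. Conclusions

Identifying interacting variables is statistically easier than learning their interactions, by a factor of order $k^{(s-1)/2}$ up to logarithms. Low-degree methods realize none of this saving for $k\ll\sqrt p$. For $k\gg\sqrt p$, they realize as much as a single gradient of the metric learning objective does. It remains open to find the sharp constants, to treat general dependence among the features, and to derive the computational barrier by a reduction from a standard hard problem.

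## Appendix A. Basic Properties and Proof of Theorem 1

We use Bonami's inequality [12, Chapter 9]: a polynomial $q$ of degree at most $s$ in independent uniform signs satisfies $\|q\|_r\le(r-1)^{s/2}\|q\|_2$ for $r\ge2$.

**Lemma 1.** *Let $\zeta=\sum_T\langle v_T,\psi_T\rangle$ for deterministic $v_T$.*

*(i) $\mathbb E\zeta^2\le\|v\|^2$. If only sets of size $s$ occur, then $\|\zeta\|_r\le r^{s/2}\|v\|$ for $r\ge2$.*

*(ii) $c_T=0$ unless $T\subseteq S$, and $\sum_T\|c_T\|^2\le\mathbb Ef(X)^2\le1$.*

*Proof.* The $\psi_j$ are independent and symmetric. Hence $\zeta$ has the same law as $\sum_T\eta^T\langle v_T,\psi_T\rangle$, where the $\eta_j$ are independent uniform signs. Condition on the $\psi_j$ and use $|\langle v_T,\psi_T\rangle|\le\|v_T\|$. Orthogonality and Bonami's inequality give (i).

If $j\notin S$, then $\psi_j$ has mean zero and is independent of $Y$ and the other $\psi_l$. So $c_T=0$ whenever $j\in T$. Finally, taking $v_T=c_T$ gives $\|v\|^2=\mathbb E[f(X)\zeta]\le\|f\|_2\|v\|$. ∎

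**Proof of Theorem 1.** Let $H_j(Z,Z')$ be the expression averaged in Algorithm 1. Its mean is $G_j$, which is zero for $j\notin S$. The inner products $\langle\psi_l,\psi_l'\rangle$ are independent, centered and bounded by one. Since $Y^2=1$,
$$\mathbb EH_j^2\le(1+1/p)^p\le e.$$
Moreover,
$$\mathbb E[H_j\mid Z]=Y\sum_{T\ni j}p^{-(|T|-1)/2}\langle c_T,\psi_T\rangle,$$
whose second moment is at most $G_j$ by Lemma 1. The variance formula for U-statistics gives
$$\operatorname{Var}U_j\le\frac{4G_j}m+\frac{2e}{m(m-1)}\le\frac{4G_j}m+\frac{11}{m^2}.$$

Suppose that $G_j=0$ or $G_j\ge200/m$. By Chebyshev's inequality, a batch falls on the wrong side of $10/m$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $\exp(-\frac9{32}\cdot8\log p)\le p^{-2}$. Take a union bound over $j$. The recovery statement follows from $G_j\ge p^{-(s-1)/2}I_j$. ∎

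## Appendix B. Proof of Theorem 2

Put $\Lambda=(k^2/t)^{(s-1)/2}=\gamma^{s-1}t^{(s-1)/2}$. Since $L\le C\log p$, the hypothesis of the theorem lets us assume that
$$m\ge K\Lambda(\log p)^{s/2}/\tau, \tag{3}$$
where $K$ is as large a constant as we wish.

We use the following sub-Weibull inequality [7; 9, Theorem 3.1]. If $\xi_1,\dots,\xi_m$ are independent and centered, with $\|\xi_i\|_r\le Mr^{s/2}$ for all $r\ge2$, then for $z>0$,
$$\mathbb P\Big(\Big|\frac1m\sum_i\xi_i\Big|>CM\Big(\sqrt{\frac zm}+\frac{z^{s/2}}m\Big)\Big)\le2e^{-z}. \tag{4}$$

### B.1 Uniform Accuracy of the Gains

**Lemma 2.** *Fix $W$ with $|W|\le2k$. With probability at least $1-p^{-4}$, all $A\subseteq[p]\setminus W$ with $1\le|A|\le t$ satisfy*
$$|\hat\Delta_W(A)-\Delta_W(A)|\le\tfrac1{10}\big(\Delta_W(A)+\theta|A|\big). \tag{5}$$

*Proof.* We have $\mathbb E\|\hat c_T-c_T\|\le m^{-1/2}$. McDiarmid's inequality and a union bound show that, with probability at least $1-p^{-5}$,
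$$\|\hat c_T-c_T\|^2\le C(\log p)/m\quad\text{for all }|T|=s. \tag{6}$$

Fix $A$, and write $a=|A|$, $\Delta=\Delta_W(A)$ and $z=8a\log p$. For $T\in\mathcal T$, let
$$v_T=\gamma^{|T\cap A|-1}c_T,\qquad\hat v_T=\gamma^{|T\cap A|-1}\hat c_T.$$
Then $\|v\|^2\le\gamma^{s-1}\Delta$.

*First batch.* Let $\bar\Delta$ be the conditional mean of $\xi$ given the first batch. It equals the first-batch average of $Y\sum_T\langle v_T,\psi_T\rangle$, whose mean is $\Delta$. By Lemma 1 and (4), except with probability $2e^{-z}$,
$$(\bar\Delta-\Delta)^2\le C\gamma^{s-1}\Delta\Big(\frac{a\log p}m+\frac{a\,t^{s-1}(\log p)^s}{m^2}\Big)\le\frac CK\,\Delta\,a\tau.$$
The last step uses (3), $\gamma^{s-1}\le\Lambda$, $\gamma^{s-1}t^{s-1}\le\Lambda^2$ and $\tau\le1$.

*Second batch.* By Lemma 1, the conditional variance of $\xi$ is at most $\|\hat v\|^2$. At most $a^q(2k)^{s-q}$ sets in $\mathcal T$ have $|T\cap A|=q$. Also $\gamma^2a\le k^2/t$ and $k\le k^2/t$. On the event (6), therefore,
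$$\|\hat v\|^2\le2\|v\|^2+\frac{C\log p}m\sum_{q=1}^s\gamma^{2(q-1)}a^q(2k)^{s-q}\le2\Lambda\Delta+\frac{Ca\Lambda^2\log p}m.$$

There are $b=\lceil8z\rceil$ groups, and $b\le m$ by (3) and $k\tau\le s$. By Chebyshev's inequality, a group mean differs from $\bar\Delta$ by more than $2\|\hat v\|\sqrt{2b/m}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}\le e^{-z}$. Outside this event,
$$(\hat\Delta_W(A)-\bar\Delta)^2\le\frac CK\big(\Delta\,a\tau+a^2\tau^2\big).$$

The total error is thus at most $CK^{-1/2}(\Delta+a\tau)$. Since $\theta/\tau$ depends only on $s$, this gives (5) for large $K$. There are at most $p^a$ sets of size $a$, and $p^{-5}+\sum_{a\ge1}3p^{-7a}\le p^{-4}$. ∎

The working set in each round is independent of that round's batches. We may therefore apply Lemma 2 conditionally in each round, as long as $|W|\le2k$. Assume from now on that (5) holds in every application.

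### B.2 The Working Set Stays Small

Suppose a seed $A$ is added. By (5), $\Delta_W(A)\ge\frac9{11}\theta|A|$. Put $A'=A\cap S$. Lemma 1(ii) shows that $A'$ is nonempty and that $\Delta_W(A')=\Delta_W(A)$.

If $A'\ne A$, then $A'$ was available and smaller, so it failed the test. By (5), $\Delta_W(A')\le\frac{11}9\theta|A'|$. In either case,
$$|A'|\ge\tfrac{81}{121}|A|\ge|A|/2.$$
Seeds are disjoint, both within and across rounds. Hence $|W|\le2|S|\le2k$ throughout.

### B.3 Every Round Makes Progress

Consider a round that starts from $W$. Let
$$R=S\setminus W,\qquad R'=S\setminus(W\cup P),\qquad r=|R'|.$$
Define
$$M=\sum_{|T|=s,\ T\subseteq W\cup R',\ T\cap R'\ne\emptyset}\|c_T\|^2.$$
We claim that
$$M\le2e^s\theta r. \tag{7}$$

At the end of the round, every $A\subseteq R'$ with $1\le|A|\le t$ fails the test. So $\Delta_W(A)\le2\theta|A|$ by (5). If $1\le r\le t$, taking $A=R'$ proves (7), and the case $r=0$ is trivial.

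If $r>t$, choose $A$ uniformly among the $t$-subsets of $R'$. Any $q\le s$ given elements of $R'$ all lie in $A$ with probability
$$\prod_{i<q}\frac{t-i}{r-i}\ge\frac{s!}{s^s}\Big(\frac tr\Big)^q\ge e^{-s}\Big(\frac tr\Big)^q.$$
Since $\gamma t/r\ge1$, we get $2\theta t\ge\mathbb E\Delta_W(A)\ge e^{-s}(t/r)M$. This proves (7).

Now define the potential
$$\Psi(R)=\sum_{j\in R}\ \sum_{T\ni j,\ |T|=s}\frac{\|c_T\|^2}{I_j}\,2^{|T\cap R|}.$$
It satisfies $2|R|\le\Psi(R)\le2^s|R|$.

Take $j\in R'$ and $T\ni j$ with $c_T\ne0$. If $T$ meets $R\setminus R'$, then $2^{|T\cap R'|}\le2^{|T\cap R|}/2$. Otherwise $T$ is counted in $M$, and it appears for at most $s$ values of $j$. By (7) and the choice of $\theta$,
$$\Psi(R')\le\frac{\Psi(R)}2+\frac{s2^sM}\tau\le\frac{\Psi(R)}2+\frac r2\le\frac{\Psi(R)}2+\frac{\Psi(R')}4.$$
Thus $\Psi(R')\le\frac23\Psi(R)$. After $L$ rounds the potential is at most $1$, which forces $S\subseteq W$.

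### B.4 The Final Step

Since $S\subseteq W$, the gain $\Delta_{W\setminus\{j\}}(\{j\})$ equals $I_j\ge\tau$ for $j\in S$, and equals zero otherwise. By (5), Step 3 returns exactly $S$.

We applied Lemma 2 at most $L+p$ times, so the failure probability is at most $(L+p)p^{-4}\le1/p$. Each gain costs $O(m^2p^s)$ operations, using only the inner products $\langle\psi_j,\psi_j'\rangle$. Each round has at most $p^t$ candidate seeds, which can be scanned once in order of size. This gives the stated running time. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Under both priors, $f=h(Q)$ for a nondecreasing function $h$ with slope at least $1/2$ on $[-1/2,1/2]$. Fix the coefficients and $j\in S$. Write $Q=Q_0+x_jQ_1$, where $Q_0$ and $Q_1$ do not involve $x_j$.

Let $E$ be the event $|Q_0|+|Q_1|\le1/2$. Markov's inequality gives $\mathbb P(E^c)\le8\|Q\|_2^2$. If $\|Q\|_2\le3^{-s}/2$, Bonami's inequality yields
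$$\mathbb E[Q_1^2\mathbf 1_{E^c}]\le\|Q_1\|_4^2\,\mathbb P(E^c)^{1/2}\le\|Q_1\|_2^2/2.$$
Consequently,
$$\mathbb E[Yx_jQ_1]=\tfrac12\mathbb E\big[Q_1\big(h(Q_0+Q_1)-h(Q_0-Q_1)\big)\big]\ge\tfrac12\mathbb E[Q_1^2\mathbf 1_E]\ge\tfrac14\|Q_1\|_2^2.$$
For these features, $\|c_T\|=2^{-s}|\mathbb E[Y\chi_T]|$ when $|T|=s$. Cauchy–Schwarz therefore gives
$$I_j\ge4^{-s-2}\|Q_1\|_2^2.$$

For $k\ge k_0$, the following hold together with probability at least $0.99$:
$$|S|\le k,\qquad\sum_{T\subseteq S}g_T^2\le2k^s,\qquad\sum_{T\subseteq S,\ T\ni j}g_T^2\ge\tfrac12\Big(\frac k{8s}\Big)^{s-1}\ \text{ for all }j\in S.$$
For the probit prior this is chi-square concentration and a union bound. For the clipped prior it follows from the Chernoff bound for the event $k/4\le|S|\le k$. On this event $\|Q\|_2^2\le2C_0k\tau$ is small enough, and the choice of $C_0$ gives $I_j\ge\tau$. ∎

**Proof of Theorem 3.** Reveal the latent responses $V_i=Q(x_i)+\varepsilon_i$, which can only help. Given $\mathbf X$ and $J$, the vector $V$ is centered Gaussian with covariance
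$$\Sigma_J=I+\lambda^2\Xi\Xi^\top,\qquad\Xi_{iT}=\chi_T(x_i)\quad(T\subseteq S,\ |T|=s).$$

(a) Take $J\ne J'$ and put $E=\Sigma_J-\Sigma_{J'}$. Both covariances dominate $I$, so the symmetrized Kullback–Leibler divergence satisfies
$$\tfrac12\operatorname{tr}(\Sigma_{J'}^{-1}E\,\Sigma_J^{-1}E)\le\tfrac12\|E\|_F^2.$$
The diagonal of $E$ is zero. By orthogonality of characters, each off-diagonal entry has second moment $2\lambda^4\binom{k-1}{s-1}$. The divergence, averaged over $\mathbf X$, is therefore at most
$$n^2\lambda^4k^{s-1}=C_0^2\,n^2\tau^2/k^{s-1}.$$
There are $p-k+1\ge p/2$ values of $J$. Fano's inequality gives Bayes error at least $3/4$ when $c$ is small and $k_0$ is large. Proposition 1 completes the proof.

(b) Condition on $S$. The posterior mean $\hat g$ of the coefficients has covariance, given $\mathbf X$,
$$\lambda^2\,\Xi^\top\Sigma_J^{-1}\Xi\preceq\lambda^2\,\Xi^\top\Xi.$$
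Hence $\mathbb E\|\hat g\|^2\le n\lambda^2\binom ks$.

At a new point $x$, the posterior law of $Q(x)+\varepsilon$ is Gaussian, with variance at least one and mean $\mu(x)=\lambda\sum_T\hat g_T\chi_T(x)$. The posterior mean of its sign is at most $|\mu(x)|$ in absolute value. The largest possible reduction in squared risk is therefore at most
$$\mathbb E\mu(x)^2\le n\lambda^4\binom ks\le C_0^2\,k\tau\cdot n\tau/k^{s-1}.\qquad∎$$

## Appendix D. Proof of Theorem 4

Put $\sigma_j=\mathbf 1\{j\in S\}$, draw a sign $g_T$ for every $s$-subset of $[p]$, and write $\vartheta=(\sigma,g)$. In this appendix, $Q$ and $f$ also denote the vectors $(Q(x_i))_{i\le n}$ and $(f(x_i))_{i\le n}$.

For fixed $\mathbf X$, extend $\varphi$ to a multilinear polynomial on $\mathbb R^n$, and write $\partial^\alpha=\prod_{i\in\alpha}\partial_i$. Given $\mathbf X$ and $\vartheta$, the labels are independent with means $f_i\in[-1/2,1/2]$. Expanding $\varphi(Y)$ around $f$ gives
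$$\mathbb E[\varphi(Y)\mid\mathbf X,\vartheta]=\varphi(f),\qquad\mathbb E[\varphi(Y)^2\mid\mathbf X,\vartheta]\ge\sum_\alpha(3/4)^{|\alpha|}\big(\partial^\alpha\varphi(f)\big)^2. \tag{8}$$

### D.1 An Identity for the Unclipped Signal

A *diagram* $H$ consists of a set $\alpha\subseteq[n]$ and an $s$-subset $T_i\subseteq[p]$ for each $i\in\alpha$. Put
$$V(H)=\{1\}\cup\bigcup_{i\in\alpha}T_i,\qquad\chi_H=\prod_{i\in\alpha}\chi_{T_i}(x_i),\qquad g^H=\prod_{i\in\alpha}g_{T_i}.$$
Call $H$ *rooted* if the hypergraph on $V(H)$ with edges $T_i$ is connected. Call it *even* if every edge occurs an even number of times. The empty diagram is both rooted and even.

Expanding $\varphi(Q)$ gives a sum over diagrams. Each diagram splits uniquely into its component containing vertex $1$ and a remainder whose edges avoid that component. Summing over the remainder yields
$$\sigma_1\varphi(Q)=\sum_{H\text{ rooted}}\sigma^{V}g^H\lambda^{|\alpha|}\chi_H\cdot\partial^\alpha\varphi(Q^{-V}).$$
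Here $V=V(H)$, and $Q^{-V}$ is $Q$ with $\sigma_j$ set to zero for all $j\in V$.

Given $\mathbf X$, the last factor is independent of $\sigma^Vg^H$. The latter has mean $\pi^{|V|}$ if $H$ is even, and mean zero otherwise. Also,
$$\mathbb E[\partial^\alpha\varphi(Q^{-V})\mid\mathbf X]=(1-\pi)^{-|V|}\,\mathbb E[\mathbf 1\{\sigma_V=0\}\,\partial^\alpha\varphi(Q)\mid\mathbf X].$$
Take expectations, combine the empty diagram with the left side, and multiply by $1-\pi$. We obtain
$$\sum_{|\alpha|\le D}\mathbb E\big[b_\alpha\,\partial^\alpha\varphi(Q)\big]=0, \tag{9}$$
where $b_\emptyset=\pi-\sigma_1$ and, for $\alpha\ne\emptyset$,
$$b_\alpha=(1-\pi)\sum_{\substack{H\text{ on }\alpha\\\text{rooted, even}}}\lambda^{|\alpha|}\chi_H\Big(\frac\pi{1-\pi}\Big)^{|V(H)|}\mathbf 1\{\sigma_{V(H)}=0\}.$$

Distinct diagrams give orthonormal characters $\chi_H$ of $\mathbf X$. Therefore, for $\alpha\ne\emptyset$,
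$$\mathbb E[b_\alpha^2\mid\vartheta]\le p^{s|\alpha|},\qquad\mathbb Eb_\alpha^2\le\sum_{\substack{H\text{ on }\alpha\\\text{rooted, even}}}\lambda^{2|\alpha|}(2\pi^2)^{|V(H)|}, \tag{10}$$
where we used $\lambda\le1$ and $\pi\le1/2$.

### D.2 Accounting for Clipping

Put $\rho=Q-f$ and $\delta(\vartheta)=\mathbb E[\rho_1^2\mid\vartheta]$. Expand each derivative in (9) around $f$ and isolate the term $b_\emptyset\varphi(f)$. This gives
$$\operatorname{Cov}(\sigma_1,\varphi(Y))=\mathbb E\sum_{1\le|\omega|\le D}\partial^\omega\varphi(f)\,u_\omega,\qquad u_\omega=\sum_{\alpha\subseteq\omega}b_\alpha\,\rho^{\omega\setminus\alpha}.$$
By Cauchy–Schwarz and (8),
$$\operatorname{Cov}(\sigma_1,\varphi(Y))^2\le N\cdot\mathbb E\varphi(Y)^2,\qquad N=\sum_{1\le|\omega|\le D}(4/3)^{|\omega|}\,\mathbb Eu_\omega^2. \tag{11}$$

Given $\vartheta$, the variable $b_\alpha$ depends only on the observations in $\alpha$, so it is independent of $\rho^{\omega\setminus\alpha}$. Applying Cauchy–Schwarz to the $2^{|\omega|}$ terms of $u_\omega$ gives
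$$N\le\mathbb E\sum_{\substack{|\alpha|,|\nu|\le D\\(\alpha,\nu)\ne(\emptyset,\emptyset)}}3^{|\alpha|+|\nu|}\,\mathbb E[b_\alpha^2\mid\vartheta]\,\delta(\vartheta)^{|\nu|}. \tag{12}$$
We split the expectation according to the size of $S$.

*The event $|S|\le k$.* Here $\|Q\|_2^2\le C_0k\tau$, with norms taken over $x$. Put $r=6\lceil\log(np)\rceil$. Bonami's inequality and the hypothesis on $k\tau$ give
$$\delta\le\mathbb E\big[Q(x)^2\mathbf 1\{|Q(x)|>1/2\}\mid\vartheta\big]\le\big(2r^{s/2}\|Q\|_2\big)^r\le(np)^{-6}.$$
Hence $\sum_{\nu\ne\emptyset}(3\delta)^{|\nu|}\le e^{3n\delta}-1\le p^{-4}/2$. This event contributes at most $2B+p^{-4}/2$ to (12), where
$$B=\sum_{1\le|\alpha|\le D}3^{|\alpha|}\,\mathbb Eb_\alpha^2.$$

*The event $|S|>k$.* It has probability at most $e^{-k/6}$. We always have $\delta\le p^s$, so (10) bounds the sum in (12) by $(4np^s)^{2D}$. Since $D\log(np)\le ck$, the contribution is at most $p^{-4}/2$.

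We conclude that $N\le2B+p^{-4}$.

### D.3 Counting Diagrams

Put $\mu=3n\lambda^2$. Then $\mu\le3C_0\epsilon\le1$. Group the diagrams in (10) by their underlying hypergraph, ignoring multiplicities. Suppose it has $u+1$ vertices and $r$ edges. Connectedness and evenness give
$$1\le u\le(s-1)r,\qquad r\le D/2.$$

For given edge multiplicities $(m_T)$, there are at most $\prod_Tn^{m_T}/m_T!$ diagrams. Summing the weights $(3\lambda^2)^{|\alpha|}$ over positive even multiplicities therefore gives at most $(\cosh\mu-1)^r\le\mu^{2r}$.

There are at most $(p^u/u!)\,(u+1)^{sr}/r!$ such hypergraphs. With $\kappa=2\pi^2p=k^2/(2p)$, we obtain
$$B\le2\pi^2\sum_{1\le r\le D/2}\ \sum_{1\le u\le(s-1)r}\frac{\kappa^u}{u!}\cdot\frac{\big(\mu^2(u+1)^s\big)^r}{r!}.$$
Use $u!\ge(u/e)^u$, $r!\ge(r/e)^r$ and $u+1\le\min\{2u,sr\}$. Each summand is at most
$$(C\mu^2)^r\,u^{(s-1)r-u}(e\kappa)^u\le\big(C\mu^2\max\{D,k^2/p\}^{s-1}\big)^r\le(C\epsilon^2)^r.$$
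The first inequality uses $(s-1)r-u\ge0$ and $u\le sD$. For $\epsilon\le c$ the series converges geometrically, so $B\le C\pi^2\epsilon^2$.

Thus $N\le C\pi^2\epsilon^2+p^{-4}$. Apply (11) to $\varphi-\mathbb E\varphi$, which also has degree $D$, and divide by $\operatorname{Var}\sigma_1\cdot\operatorname{Var}\varphi$. Since $\operatorname{Var}\sigma_1\ge\pi/2$ and $\pi\ge1/p$, the squared correlation is at most $C\pi(\epsilon^2+p^{-2})$. ∎
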